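\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{nota}{Remark}
\numberwithin{equation}{section}
\newcommand{\X}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\indi}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\fim}{\hfill$\square$}

\begin{document}
\title{Blocks and runs methods for the upcrossings index:\\ best attainable rates under $m$-dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Disjoint blocks estimators and runs estimators of the upcrossings index $\eta$ use a sample of size $n$ only through counts: the number of times each exceedance pattern of length $w$ occurs in each of $k$ blocks. We find the best accuracy attainable by any function of these counts, taken at all levels at once. Fix $m,w\geq2$ and consider the stationary $m$-dependent sequences with a continuous upper tail that satisfy a second order condition with exponent $\rho\leq1$ and a large enough constant. With $K=n^{2\rho/(2\rho+1)}$ and $k\geq4$, the minimax mean squared error has order $1/K$ if $m<w$, order $1/(k\log(1+K/k))$ if $w\leq m<2w$, and order $1/\min(k,K)$ if $m\geq2w$. The same holds for the extremal index. The middle rate is attained by a new estimator which does not identify clusters. In particular, the exceedance and upcrossing counts of four blocks estimate $\eta$ consistently in the 3-dependent class, while no fixed number of blocks does so in the 4-dependent class.

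For the Poisson cluster limit of one block we also prove, under density conditions, that two models are mutually singular if and only if their first or second moment measures differ.

\section{Introduction}

High values of a dependent sequence tend to arrive in groups, and two parameters summarize the size of these groups. Let $\X=\{X_t\}$ be stationary with marginal distribution function $F$, and write $p(u)=1-F(u)$ and $M_n=\max\{X_1,\ldots,X_n\}$. The sequence has extremal index $\theta$ (Leadbetter (1983) \cite{lead}) if, for every $\tau>0$, there are levels $u_n$ with
$$np(u_n)\to\tau\qquad\text{and}\qquad P(M_n\leq u_n)\to e^{-\theta\tau}.$$
It has upcrossings index $\eta$ (Ferreira (2006) \cite{fer}) if, for every $\nu>0$, there are levels $u_n$ with
$$nP(X_1\leq u_n<X_2)\to\nu\qquad\text{and}\qquad P\Big(\sum_{t=1}^n\indi_{\{X_t\leq u_n<X_{t+1}\}}=0\Big)\to e^{-\eta\nu}.$$
Under the usual conditions, $1/\theta$ and $1/\eta$ are the mean numbers of exceedances and of upcrossings in a cluster.

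\begin{ex}\label{ex:mm}
{\rm Let $X_t=\max\{U_t,U_{t-2},U_{t-3}\}$, where the $U_t$ are independent and uniform on $[0,1]$, as in \cite{fer}. This sequence is 3-dependent. A large $U_t$ produces exceedances at $t$, $t+2$ and $t+3$, hence two upcrossings, so $\theta=1/3$ and $\eta=1/2$.}
\end{ex}

The standard estimators start by declustering the sample, either with blocks or with runs. For $\theta$ see Hsing (1991, 1993) \cite{hs91,hs93}, Smith and Weissman (1994) \cite{sw}, Robert {\it et al.} (2009) \cite{rsf}, Berghaus and B\"ucher (2018) \cite{bb} and Drees and Neblung (2021) \cite{dn}. Bias reduction by combining levels is studied in Gomes {\it et al.} (2008) \cite{ghm}, and inference on the run length in Cai (2019) \cite{cai}. For $\eta$, a runs estimator is analysed in Sebasti\~ao {\it et al.} (2013) \cite{seb}. Martins and Sebasti\~ao (2015) \cite{ms} add blocks estimators and further runs estimators. Their simulations favour blocks much shorter than the customary $\sqrt n$, and they leave open the choice of the block length and the gain from bias reduction.

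These works analyse particular estimators. We ask what the two methods can deliver at best. A long block contains many clusters above moderately high levels, and its counts vary with the level in a way that depends on the whole cluster distribution. A good combination of levels might therefore compensate for blocks that are too long or runs that are too short. Theorem \ref{teo:main} determines, up to constants, how far this is possible for $m$-dependent sequences. When patterns of length $w$ are counted there are three cases.
\begin{itemize}
\item If $m<w$, the means of the counts determine $\eta$, and the number of blocks does not affect the rate.
\item If $w\leq m<2w$, the means do not determine $\eta$, but the means and variances do. Each block supplies an amount of information that grows logarithmically with its length.
\item If $m\geq2w$, a block supplies only a bounded amount of information in the worst case, however long it is and however many levels are used.
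\end{itemize}
The rate in the first case is the familiar one of tail estimation (Hall and Welsh (1984) \cite{hw}, Drees and Huang (1998) \cite{dh}) and is included for comparison. To our knowledge the other two cases are new, also for $\theta$.

The closest earlier work concerns broken samples, in which independent pairs are observed without their pairing. Bai and Hsing (2005) \cite{bh} and Jiao {\it et al.} (2025) \cite{jwx} characterize when dependence within the pairs can still be detected. Their lower bounds average over permutations, and the tests in \cite{jwx} are quadratic in counts. We use both ideas, for overlapping clusters in a stationary sequence, where pairs and triples turn out to behave differently. Estimating a variance by averaging squared fluctuations over a logarithmic range of levels is an idea of Drees (2003) \cite{dr}. The invariance of word counts under exchanges of segments is classical, see Diaconis and Freedman (1980) \cite{df} and Ukkonen (1992) \cite{uk}.

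Section 2 contains the rates, the estimators and the lower bound. Section 3 shows that, in the limit, the loss of information is not peculiar to one least favourable family. Section 4 concludes, and the proofs are in the appendices.

\section{Estimation of the upcrossings index from counts}

Fix integers $m,w\geq2$ and numbers $\rho\in(0,1]$ and $M>0$. A {\it shape} is a set $b\subset\{0,\ldots,m\}$ that contains $0$. Let $Y_{t,b}(u)$ be the indicator of the event that the times of the exceedances of $u$ in $[t-m,t+m]$ are exactly $t+b$.

We denote by $\mathcal C=\mathcal C(m,\rho,M)$ the class of stationary $m$-dependent sequences $\{X_t\}_{t\in\mathbb Z}$ such that $F$ is continuous at every $u$ with $F(u)\geq1/2$ and, for some numbers $\lambda_b$,
\begin{equation}\label{so}
|E[Y_{0,b}(u)]-\lambda_b\,p(u)|\leq Mp(u)^{1+\rho}\qquad\text{for all shapes $b$ and all $u$ with }p(u)\leq1/2.
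\end{equation}
Write $\lambda(f)=\sum_b\lambda_bf(b)$. Let $J_v(b)$ be the number of $s\in b$ such that none of $s-1,\ldots,s-v+1$ belongs to $b$. Thus $J_1$ counts the exceedances of a cluster and $J_2$ its upcrossings. By Lemma \ref{lema}, both indices exist in $\mathcal C$ and
\begin{equation}\label{indices}
\theta=\lambda(1),\qquad\eta=\frac{\lambda(1)}{\lambda(J_2)},\qquad\frac1{m+1}\leq\lambda(1)\leq\lambda(J_v)\leq\lambda(J_1)=1.
\end{equation}
In Example \ref{ex:mm} we have $\rho=1$, and the only shape with $\lambda_b>0$ is $\{0,2,3\}$.

\subsection{Blocks and runs declustering}

Let $n=kr$ and observe $X_1,\ldots,X_{n+w-1}$. Block $i$ is the set of times $(i-1)r<t\leq ir$. For $1\leq i\leq k$, $a\in\{0,1\}^w$ and $u\in\R$, consider the count
\begin{equation}\label{counts}
\#\big\{t\text{ in block }i:\ (\indi_{\{X_t>u\}},\ldots,\indi_{\{X_{t+w-1}>u\}})=a\big\}.
\end{equation}
A {\it count estimator} is any statistic measurable with respect to the $\sigma$-field $\mathcal B$ generated by all these counts.

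The estimators $\widehat\eta^B_n$ and $\widehat\eta^{dj}_n$ of \cite{ms} are count estimators with $w=2$. Up to end effects, so is the runs estimator $\widehat\eta_n^{R|l}$, with $w=l+1$. The order statistics of each block are $\mathcal B$-measurable. Hence we remain in this family if we use order statistics as levels, select a level from a stability region, or apply a jackknife over levels or over unions of blocks.

Put $K=K_n=n^{2\rho/(2\rho+1)}$ and
$$\Psi=\begin{cases}K&\text{if }m<w,\\ k\log(1+K/k)&\text{if }w\leq m<2w,\\ \min(k,K)&\text{if }m\geq2w.\end{cases}$$
In this section and in Appendix A, $c$, $C$ and $n_0$ are positive constants that depend only on $m$, $w$, $\rho$ and $M$.

\begin{teo}\label{teo:main}
There is $M_0=M_0(m)$ such that, if $M\geq M_0$, then for all $k\geq4$ and $r\geq1$
$$\frac c\Psi\ \leq\ \inf_{\widehat\eta}\ \sup_{\X\in\mathcal C}E[(\widehat\eta-\eta)^2]\ \leq\ \frac C\Psi,$$
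where the infimum is over all count estimators. The upper bound is attained by estimators based on ranks. If the estimator may also depend on $F$, both bounds hold for all $k\geq1$. The same statements hold for $\theta$.
\end{teo}

\begin{coro}\label{cor:main}
Let $M\geq M_0$.
\begin{enumerate}
\item[\rm(1)] Fix $k\geq4$ and let $r\to\infty$. There is a count estimator of $\eta$ that is consistent for every $\X\in\mathcal C$ if and only if $m<2w$. For $w=2$ the condition is $m\leq3$.
\item[\rm(2)] Let $m\geq w$ and $k\geq4$. A count estimator with mean squared error $O(1/K_n)$, uniformly on $\mathcal C$, exists if and only if $r=O(n^{1/(2\rho+1)})$.
\end{enumerate}
\end{coro}

\begin{nota}
{\rm For $\rho=1$, part (2) requires $r=O(n^{1/3})$. If $r\approx\sqrt n$ and $m\geq2w$, no choice of levels and no bias correction based on the counts brings the worst root mean squared error below order $n^{-1/4}$, although shorter blocks attain $n^{-1/3}$. This is in line with the block lengths $5$ to $15$ preferred in \cite{ms} for $n=5000$, where $n^{1/3}\approx17$.}
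\end{nota}

\subsection{Estimators that attain the rates}

For $1\leq v\leq w$ let $I_{v,t}(u)$ be the indicator of $\{X_t,\ldots,X_{t+v-2}\leq u<X_{t+v-1}\}$, which for $v=1$ means $\{X_t>u\}$. Put $q=[k/4]$. The first $q$ blocks serve only to choose levels, and $\widehat u(s)$ denotes the $s$th largest of their $qr$ observations. Number the last $2q$ blocks from $1$ to $2q$, let $N_{v,i}(u)$ be the sum of $I_{v,t}(u)$ over the $i$th of them, and set
$$T_v(u)=\sum_{i=1}^{2q}N_{v,i}(u),\qquad Q_v(u)=\sum_{i=1}^q\big(N_{v,2i-1}(u)-N_{v,2i}(u)\big)^2.$$
For the first and third cases we use versions of the usual runs and disjoint blocks estimators,
$$\widehat\eta^R=\frac{T_w(\widehat u(\lceil K\rceil))}{T_2(\widehat u(\lceil K\rceil))},\qquad
\widehat\eta^{dj}=-\frac{2q}{T_2(\widehat u(q))}\log\Big(\frac1{2q}\sum_{i=1}^{2q}\indi_{\{N_{1,i}(\widehat u(q))=0\}}\Big).$$

The second case needs a new estimator. If $m<2w$, then $J_w$ takes only the values $1$ and $2$, so that
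\begin{equation}\label{bonf}
\lambda(1)=\tfrac12\big(3\lambda(J_w)-\lambda(J_w^2)\big).
\end{equation}
The last term is a normalized variance of the block counts. Counts at widely separated levels are nearly uncorrelated, so the levels can act as replications. For $k\leq K$ let $L=[\frac12\log_2(K/k)]$ and $u_j=\widehat u(2^jq)$, and define
$$\widehat\eta^Q=\frac{\sum_{j=L}^{2L}2^{-j}\big(3T_w(u_j)-Q_w(u_j)\big)}{2\sum_{j=L}^{2L}2^{-j}T_2(u_j)},\qquad
\widehat\kappa=\frac{\sum_{j=L}^{2L}2^{-j}Q_2(u_j)}{\sum_{j=L}^{2L}2^{-j}T_2(u_j)}.$$
The second statistic estimates $\kappa=\lambda(J_2^2)/\lambda(J_2)$, which is $\eta\sigma^2$ in the notation of \cite{ms}. We truncate the estimators of $\eta$ to $[0,1]$ and $\widehat\kappa$ to $[1,m]$, and give them the value $1$ when they are undefined.

\begin{teo}\label{teo:upper}
Let $\X\in\mathcal C$, $n\geq n_0$ and $k\geq4$.
\begin{enumerate}
\item[\rm(1)] If $m<w$, then $E[(\widehat\eta^R-\eta)^2]\leq C/K$.
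\item[\rm(2)] If $k\leq K$, then $E[(\widehat\kappa-\kappa)^2]\leq C/(k\log(1+K/k))$. If also $m<2w$, the same bound holds for $E[(\widehat\eta^Q-\eta)^2]$.
\item[\rm(3)] If $k\leq2K$, then $E[(\widehat\eta^{dj}-\eta)^2]\leq C/k$.
\end{enumerate}
Replacing $T_2$ by $T_1$ in the denominators of the three estimators of $\eta$ gives estimators of $\theta$ with the same bounds.
\end{teo}

\begin{nota}
{\rm We have $\kappa=1$ if and only if $\eta=1$, and $\eta\geq1/\kappa$ by the Cauchy--Schwarz inequality. So, for every $m$, four blocks suffice to detect clustering of upcrossings, even when they do not suffice to estimate $\eta$.}
\end{nota}

\subsection{The information in the counts}

The lower bounds come from the following family. Its clusters have $d$ peaks at spacing $v$, and the parameter $\epsilon$ changes their joint distribution only above a level $j_0$.

\begin{teo}\label{teo:info}
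Let $d\in\{2,3\}$, $v\geq2$ and $\ell=(d-1)v\leq m$. For every integer $j_0\geq0$ there are laws $P_\epsilon$, $0\leq\epsilon\leq1/2$, of stationary $\ell$-dependent sequences with the following properties.
\begin{enumerate}
\item[\rm(1)] The distribution of $(X_1,\ldots,X_\ell)$ does not depend on $\epsilon$.
\item[\rm(2)] If $\epsilon\leq e^{-\rho j_0}$, then $P_\epsilon$ belongs to $\mathcal C(m,\rho,M_0)$ and has $\theta=\eta=\eta_0+\eta_1\epsilon$, where $\eta_0$ and $\eta_1\neq0$ depend only on $d$ and $v$.
\item[\rm(3)] For all $k,r\geq1$ and every event $A$ determined by the sample,
$$|P_\epsilon(A)-P_0(A)|\leq C\epsilon\sqrt{\mathcal I},$$
with $\mathcal I=ne^{-j_0}$. If $v=w$ and $A\in\mathcal B$, this holds with
$$\mathcal I=k\log(1+re^{-j_0})\quad\text{for }d=2,\qquad\mathcal I=k\min(1,re^{-j_0})\quad\text{for }d=3.$$
\end{enumerate}
\end{teo}

\begin{nota}
{\rm These sequences are nonnegative and have an atom of mass at most $1/4$ at zero. Replacing the zeros by independent uniform variables on $(-1,0)$ makes $F$ continuous and changes no count at a positive level. The lower bounds thus also hold for continuous $F$, when the counts are taken at levels above the median.}
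\end{nota}

\section{The limit of one long block}

We now take $w=2$ and describe an observation of a block by its {\it depth} $\log(rp(X_t))$, so that higher values have smaller depth. For regularly varying $m$-dependent sequences, the clusters of a block converge as $r\to\infty$ to a Poisson process, see Basrak {\it et al.} (2018) \cite{bps}. This motivates the following model. The results of this section concern the model itself and do not use the convergence.

A cluster is a vector of depths $x=(x_0,\ldots,x_m)\in\R\times(\R\cup\{\infty\})^m$, where $\infty$ stands for an observation that is not extreme. We put $x_{-1}=x_{m+1}=\infty$. Let $\Lambda$ be a measure on clusters with $\Lambda(A+s)=e^s\Lambda(A)$, the shift acting on every coordinate. Summing over the clusters of a Poisson process with intensity $\Lambda$ gives the exceedance and upcrossing counts
$$N(s)=\sum_x\#\{l:x_l<s\},\qquad\widetilde N(s)=\sum_x\#\{l:x_l<s\leq x_{l-1}\},\qquad s\in\R.$$
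The indices are $\theta=\Lambda(\min x<0)/E[N(0)]$ and $\eta=\Lambda(\min x<0)/E[\widetilde N(0)]$. We call $\Lambda$ {\it regular} if the following conditions hold for some $B\geq1$.
\begin{enumerate}
\item[(R1)] For every nonempty set $H$ of coordinates, the marginal of $\Lambda$ on $\R^H$ has a density bounded by $B\exp(\min_{l\in H}x_l)$.
\item[(R2)] On the clusters whose set of finite coordinates is $\{0\}$, $\{0,1\}$ or $\{0,1,2\}$, the density of $\Lambda$ is at least $B^{-1}e^{\min x}$ wherever these coordinates are within $1/B$ of each other.
\end{enumerate}
Condition (R2) asks that the simplest clusters be present, in any proportion however small.

By (R1), all finite depths are almost surely distinct. Mark the depth $x_l$ with the number $a\in\{0,1,2\}$ of its neighbours $x_{l-1},x_{l+1}$ that are smaller than $x_l$. At this depth $N$ jumps by $1$ and $\widetilde N$ by $1-a$. Observing the two curves is therefore the same as observing the point process $\xi$ of marked depths on $\R\times\{0,1,2\}$. Let $P_\Lambda$ be its law.

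\begin{teo}\label{teo:limit}
Let $\Lambda$ and $\Lambda'$ be regular. Then $P_\Lambda$ and $P_{\Lambda'}$ are mutually singular if and only if their first or their second moment measures differ. If both moment measures agree, the total variation distance between the laws of $\xi$ restricted to depths in $[T,\infty)$ is $O(e^{-T/2})$ as $T\to\infty$.
\end{teo}

A limit block contains infinitely many clusters, yet among regular models it determines only their first and second order structure.

\begin{coro}\label{cor:limit}
Let $m\geq4$ and let $\Lambda$ be any regular measure for which the bound in {\rm(R2)} also holds for the set $\{0,2,4\}$. Then there is a regular $\Lambda'$, with different values of $\eta$ and $\theta$, such that $P_\Lambda^{\otimes k}$ and $P_{\Lambda'}^{\otimes k}$ are not mutually singular for any finite $k$.
\end{coro}

\section{Conclusions}

In the class $\mathcal C$, the accuracy of the blocks and runs methods depends on whether a window of length $w$ can split a cluster into at most one part, at most two parts, or more. In the first case it is enough to count the parts. In the second, the variation of the counts across levels identifies $\eta$, at a logarithmic rate when the number of blocks is fixed. In the third, accuracy is limited by the number of blocks, and $\widehat\eta^{dj}$ already has the best rate once blocks that are too short have been merged.

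The lower bounds carry over to every class containing $\mathcal C$, whereas the upper bounds have been proved only under $m$-dependence. We have kept $w$ fixed, so the intervals estimator and sliding blocks of growing length are not covered. The optimal constants remain to be found.

\appendix
\section*{Appendix A: Proofs for Section 2}
\refstepcounter{section}

\subsection{Moments of the counts}

\begin{lema}\label{lema}
Let $\X\in\mathcal C$, $1\leq v\leq w$ and $p=p(u)\leq1/2$. Then, uniformly,
\begin{enumerate}
\item[\rm(a)] $E[I_{v,0}(u)]=p\lambda(J_v)+O(p^{1+\rho})$ and $\sum_t\Cov(I_{v,0}(u),I_{v,t}(u))=p\lambda(J_v^2)+O(p^{1+\rho})$;
\item[\rm(b)] $P(M_r\leq u)=e^{-rp\lambda(1)}+O(p+rp^{1+\rho})$;
\item[\rm(c)] a joint cumulant of at most four indicators $I_{v,t_i}(u_i)$ is bounded in absolute value by $C\min_ip(u_i)$, and vanishes unless the $t_i$ are within $3(m+w)$ of each other.
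\end{enumerate}
\end{lema}

\noindent{\it Proof.} (a) Write $I_t=I_{v,t-v+1}(u)$, $R=m+w$ and $S=\sum_{|t|\leq R}I_t$. By $m$-dependence, the event that $[-2R,2R]$ contains two exceedances more than $m$ apart has probability $O(p^2)$. Outside this event, $X_0>u$ holds exactly when $Y_{-s,b}(u)=1$ for some shape $b$ and some $s\in b$, and then $b-s$ is the whole set of exceedance times in $[-2R,2R]$. In that case $S=J_v(b)$, and $I_0=1$ for exactly $J_v(b)$ of the choices of $s$. By stationarity,
$$E[I_0S^a]=\sum_bJ_v(b)^{1+a}E[Y_{0,b}(u)]+O(p^2),\qquad a=0,1.$$
Now use (\ref{so}) and the independence of $I_0$ and $I_t$ for $|t|>R$.

(b) Let $Y_t=\sum_bY_{t,b}(u)$, the indicator of $\{X_{t-m},\ldots,X_{t-1}\leq u<X_t\}$, and let $W=Y_1+\cdots+Y_r$. The events $\{W=0\}$ and $\{M_r\leq u\}$ coincide unless there is an exceedance in $[1-m,0]$. We use Theorem 1 of Arratia {\it et al.} (1989) \cite{agg}: if each indicator $Y_t$ is independent of the family of those outside a neighbourhood $\Gamma_t\ni t$, then
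$$|P(W=0)-e^{-E[W]}|\leq\sum_t\sum_{s\in\Gamma_t}E[Y_t]E[Y_s]+\sum_t\sum_{s\in\Gamma_t\setminus\{t\}}E[Y_tY_s].$$
Take $\Gamma_t=[t-2m,t+2m]$. We have $Y_tY_s=0$ for $0<|t-s|\leq m$ and $E[Y_tY_s]\leq p^2$ for $|t-s|>m$. The right side is thus $O(rp^2)$, and (\ref{so}) gives (b).

(c) In the expansion of a cumulant into products of moments, each term has a factor that contains the indicator at the highest level, and the other factors are at most $1$. A cumulant vanishes if its arguments split into two independent groups.\fim\medskip

Part (a) with $v=1$ gives $\lambda(J_1)=1$, and $1\leq J_v\leq J_1\leq m+1$. Part (b) gives $\theta=\lambda(1)$. The probabilities of no upcrossing and of no exceedance in a block differ by at most $2p$, so (a) with $v=2$ gives $\eta=\lambda(1)/\lambda(J_2)$. This proves (\ref{indices}).

\subsection{Proof of Theorem \ref{teo:upper}}

We have $qr\geq n/7$. Hence, for $n\geq n_0$, the observations in the first $q$ blocks are independent of those used in $T_v$ and $Q_v$. For $1\leq s\leq qr/4$, choose two levels with tail probabilities $s/(2qr)$ and $2s/(qr)$. Their numbers of exceedances in the first $q$ blocks have means $s/2$ and $2s$, and variances at most $Cs$. By Chebyshev's inequality,
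\begin{equation}\label{level}
\frac s{2qr}\leq p(\widehat u(s))\leq\frac{2s}{qr}\qquad\text{with probability at least }1-C/s.
\end{equation}
All the values of $s$ used below are at most $qr/4$ when $n\geq n_0$.

We condition on the first $q$ blocks and treat the levels as constants that satisfy (\ref{level}). Since the estimators are bounded, a failure of (\ref{level}) adds at most $C/s$ to the mean squared error. Each estimator is a truncated ratio whose normalized denominator estimates a number not smaller than $1/(m+1)$. It therefore suffices to bound the mean squared errors of the normalized numerator and denominator.

(1) Here $J_w\equiv1$ and $p$ has order $K/n$. By Lemma \ref{lema}, $T_v/(2qrp)$ has variance $O(1/K)$, and its bias as an estimator of $\lambda(J_v)$ is $O((K/n)^\rho)=O(K^{-1/2})$.

(2) The probability that (\ref{level}) fails for one of the $u_j$ is at most $C/(q2^L)\leq C/(q(L+1))$. Otherwise $p_j=p(u_j)$ satisfies $2^{j-1}\leq rp_j\leq2^{j+1}$ and $p_j\leq2K/n$. The normalizing constant
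$$D=2qr\sum_{j=L}^{2L}2^{-j}p_j$$
then lies between $q(L+1)$ and $4q(L+1)$.

The variables $W_{ij}=N_{v,2i-1}(u_j)-N_{v,2i}(u_j)$ are centred. By Lemma \ref{lema}(a) and (c),
$$E[W_{ij}^2]=2r\sum_t\Cov(I_{v,0}(u_j),I_{v,t}(u_j))+O(p_j)=2rp_j\big(\lambda(J_v^2)+O(K^{-1/2})\big),$$
where we used $1/r\leq K/n\leq K^{-1/2}$. For centred variables,
\begin{equation}\label{squares}
\Cov(U^2,V^2)=2\Cov(U,V)^2+\operatorname{cum}(U,U,V,V).
\end{equation}
Let $j\leq j'$ and fix $i$. By Lemma \ref{lema}(c), the sums over $i'$ of $|\Cov(W_{ij},W_{i'j'})|$ and of $|\operatorname{cum}(W_{ij},W_{ij},W_{i'j'},W_{i'j'})|$ are both at most $C2^j$. Hence
$$|\Cov(Q_v(u_j),Q_v(u_{j'}))|\leq Cq4^j,\qquad\text{and also}\qquad|\Cov(T_v(u_j),T_v(u_{j'}))|\leq Cq2^j.$$
The variances of $\sum_j2^{-j}Q_v(u_j)$ and $\sum_j2^{-j}T_v(u_j)$ are thus at most $Cq\sum_{j\leq j'}2^{j-j'}\leq Cq(L+1)$. Divided by $D$, these sums estimate $\lambda(J_v^2)$ and $\lambda(J_v)$ with mean squared error at most $C/(q(L+1))+C/K$. Finally, $q(L+1)$ has the order of $k\log(1+K/k)$, which is at most $K$. The claims follow, using (\ref{bonf}) for $\widehat\eta^Q$.

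(3) Now $1/2\leq rp\leq2$. Since $r\geq n/(2K)$, we have $r\geq m$ and $p^{2\rho}\leq C/k$. The indicators of $\{N_{1,i}=0\}$ are 1-dependent. By Lemma \ref{lema}(b), their average estimates $e^{-rp\lambda(1)}\geq e^{-2}$ with mean squared error $O(1/k)$. The average falls below $e^{-3}$ with probability $O(1/k)$, and above that value the logarithm is Lipschitz. Also, $T_v/(2q)$ estimates $rp\lambda(J_v)$ with mean squared error $O(1/k)$. This proves (3).

The statements for $\theta$ follow from the same bounds, because $\lambda(J_1)=1$.\fim

\subsection{Proof of Theorem \ref{teo:info}}

\noindent{\it Step 1: the sequences.} Declare each $t\in\mathbb Z$ to be a {\it start} with probability $1/2$, independently, and give each start an independent standard exponential variable $E_t$. A start is {\it isolated} if there is no other start in $[t-\ell,t+\ell]$. It is {\it active} if it is isolated and $E_t\geq j_0$. Let $h=\indi_{[3/2,2)}-\indi_{[1,3/2)}$. Given the starts and the $E_t$, attach to the starts independent vectors $V_t\in[0,3]^d$. The vector $V_t$ has density
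$$3^{-d}\Big(1+\epsilon\prod_{l=1}^dh(z_l)\Big)$$
if $t$ is active, and is uniform otherwise. Put $Z_{t,l}=E_t+V_{t,l}$ and
$$X_s=\max\{Z_{t,l}:\ t\text{ is a start},\ 1\leq l\leq d,\ t+(l-1)v=s\},\qquad\max\emptyset=0.$$
This sequence is stationary. Its marginal distribution is continuous except for an atom of mass $2^{-d}$ at its left endpoint $0$.

Since $\int h=0$, any $d-1$ coordinates of $V_t$ are independent and uniform, whether or not $t$ is active. The vector $(X_1,\ldots,X_\ell)$ involves at most $d-1$ coordinates from each start, which proves (1).

The past $(X_s)_{s\leq0}$ involves only starts $t\leq0$, and the future $(X_s)_{s>\ell}$ only starts $t\geq1$. They are therefore conditionally independent given the starts and the $E_t$. The past involves all coordinates of $V_t$ only if $t\leq-\ell$, and whether such a start is active is decided by the sites up to $0$. Likewise, the conditional law of the future depends only on the sites from $1$ on. The two conditional laws are thus independent, and $\X$ is $\ell$-dependent.\medskip

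\noindent{\it Step 2: the indices.} The function $H(x)=\int_x^\infty h$ is nonnegative, nonzero and supported by $[1,2]$. Let $u\geq3$ and $\emptyset\neq G\subset\{1,\ldots,d\}$. Integrating over $x=u-E_t$, we find that the probability that $t$ is a start with $\{l:Z_{t,l}>u\}=G$ equals
$$\pi_G(u)=e^{-u}\big(a_G+\epsilon(-1)^{d-|G|}\gamma(u-j_0)\big),\qquad\gamma(y)=2^{-2\ell-1}3^{-d}\int_{-\infty}^ye^xH(x)^d\,dx.$$
Here $a_G>0$ depends only on $G$ and $d$, and $\gamma(y)$ equals a constant $\gamma>0$ for $y\geq2$.

Two given sites both produce a value above $u$ with probability $O(e^{-2u})$, since both exponential variables must exceed $u-3$. Write $b(G)=v(G-\min G)$ and $a=\sum_G|G|a_G$. As $\sum_G|G|(-1)^{d-|G|}=0$, we obtain
$$E[Y_{0,b}(u)]=\sum_{G:\,b(G)=b}\pi_G(u)+O(e^{-2u}),\qquad p(u)=ae^{-u}+O(e^{-2u}).$$
With $\lambda_b=a^{-1}\sum_{G:\,b(G)=b}(a_G+\epsilon(-1)^{d-|G|}\gamma)$, the left side of (\ref{so}) is
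$$O\big(e^{-2u}+\epsilon e^{-u}\indi_{\{u<j_0+2\}}\big).$$
We have $p(u)\geq e^{-u}/2$ for $u\geq0$. So if $\epsilon\leq e^{-\rho j_0}$, the last bound is at most $M_0p(u)^{1+\rho}$, with $M_0$ depending only on $m$. For $u<3$ we have $p(u)\geq e^{-3}/2$, and (\ref{so}) holds after enlarging $M_0$. Since $v\geq2$, we have $J_2=J_1$ on the shapes $b(G)$. Hence
$$\eta=\theta=a^{-1}\Big(\sum_Ga_G+(-1)^{d+1}\gamma\epsilon\Big),$$
which proves (2).\medskip

\noindent{\it Step 3: the derivative in $\epsilon$.} Call $j_t=[E_t]$ the {\it height} of a start. Given all the starts and heights, the vectors $Z_t$ are independent. An inactive start of height $j$ has a density $f_j$ which equals $3^{-d}$ on the cube $\Delta_j=[j+1,j+3]^d$. An active one has density $f_j+\epsilon3^{-d}g_j$, where
$$g_j(z)=E\Big[\prod_{l=1}^dh(z_l-E_t)\ \Big|\ [E_t]=j\Big].$$
The function $g_j$ is supported by $\Delta_j$, satisfies $|g_j|\leq1$, and integrates to zero in each single coordinate.

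Fix $\epsilon\in[0,1/2]$. For small $|s|$ write
$$f_j+(\epsilon+s)3^{-d}g_j=\tfrac123^{-d}(1+2sg_j)\indi_{\Delta_j}+\big(f_j+\epsilon3^{-d}g_j-\tfrac123^{-d}\indi_{\Delta_j}\big).$$
Both terms are nonnegative, and the first has mass $\frac12(2/3)^d$. For inactive starts use the same decomposition with $\epsilon=s=0$. We can thus generate $P_{\epsilon+s}$ by colouring each start red with probability $\frac12(2/3)^d$, independently, and drawing $Z_t$ from the normalized first term if it is red and from the normalized second term otherwise. The {\it label} of a site records whether it is a start and, if so, its height and colour. The labels are i.i.d.

Only finitely many starts affect the sample. Differentiating at $s=0$ gives
\begin{equation}\label{score}
\frac d{d\epsilon}P_\epsilon(A)=2E[\indi_AS],\qquad S=\sum_tg_{j_t}(Z_t),
\end{equation}
where the sum is over the red active starts in $[1-\ell,n+w-1]$. From now on $s=0$, so that, given the labels, all coordinates of red starts are independent and uniform.

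Consider terms $g_j(Z_{t_1,1},\ldots,Z_{t_d,d})$ in which $t_1,\ldots,t_d$ are red starts of height $j$, not necessarily distinct. Two terms with different tuples $(t_1,\ldots,t_d)$ are orthogonal given the labels. Indeed, some variable $Z_{t,l}$ occurs in only one of them, and we may integrate over it. In particular $E[S^2]\leq Cne^{-j_0}$. With (\ref{score}) and the Cauchy--Schwarz inequality, this gives the first bound in (3).\medskip

\noindent{\it Step 4: rearrangements that preserve the counts.} Let $v=w$. Fix a block $i$ and a height $j\geq j_0$. Call a start $t$ {\it selected} if it is red, isolated and of height $j$, and $[t,t+\ell]$ lies in block $i$. Let $t_1<\cdots<t_N$ be the selected starts, $N=N_{ij}$, and let $S_{ij}$ be their contribution to $S$. Suppose that $N\geq2$.

For $1\leq a<N$, let {\it link} $a$ consist of $Z_{t_a,d}$, the labels and vectors at all sites strictly between $t_a$ and $t_{a+1}$, and $Z_{t_{a+1},1}$. A permutation of the $N-1$ links acts as follows. Keep $t_1$ fixed and lay the links down in the new order, with a selected start between each two, so that $t_N$ is fixed too. If $d=3$, we also apply an arbitrary permutation to the $N$ middle coordinates $Z_{t_a,2}$. Everything else is left unchanged.

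Each of these maps preserves the probability measure on $\{N_{ij}=N\}$. To see this, note that a link contains at least $\ell$ sites and has no start among its first $\ell$ or its last $\ell$ sites. Consequently no start changes from isolated to non-isolated or conversely, and no selected start is created or lost. On label configurations the map is a bijection that rearranges i.i.d. labels. Given the labels, every unselected vector moves with its label and keeps its law, and the coordinates of the selected starts are i.i.d.

Each map also preserves the counts (\ref{counts}). Let $o$ denote a word of $w-1$ zeros. On $[t_1+1,t_N+\ell-1]$ the path of $\X$ has the form
$$o\,A_1\,o\,A_2\,o\cdots o\,A_{N'}\,o,$$
where each piece $A_s$ is either a middle coordinate or the path on $[t_a+\ell,t_{a+1}]$, which is determined by link $a$. The maps permute these pieces. A window of length $w$ that meets a piece $A_s$ lies inside $oA_so$, and it begins in block $i$. The windows that meet no piece are unchanged. So each block keeps the same multiset of windows $(X_t,\ldots,X_{t+w-1})$.

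For $A\in\mathcal B$ it follows that $E[\indi_AS_{ij}]=E[\indi_A\overline S_{ij}]$, where $\overline S_{ij}$ is the average of $S_{ij}$ over all the maps, and $\overline S_{ij}=S_{ij}$ if $N\leq1$.\medskip

\noindent{\it Step 5: the averaged derivative.} Regard $(Z_{t_N,d},Z_{t_1,1})$ as an $N$th link. A uniform permutation of the other links gives a uniform cyclic order of all $N$ links, in which a given link is followed by any other with probability $1/(N-1)$. Let $\sum^*$ denote the sum over the $N(N-1)$ pairs $(a,b)\in\{1,\ldots,N\}^2$ with $a\not\equiv b+1\pmod N$. For $N\geq2$,
$$\overline S_{ij}=\begin{cases}\displaystyle\frac1{N-1}\sum\nolimits^*g_j(Z_{t_a,1},Z_{t_b,2})&\text{if }d=2,\\[3mm]
\displaystyle\frac1{N(N-1)}\sum\nolimits^*\sum_{l=1}^Ng_j(Z_{t_a,1},Z_{t_l,2},Z_{t_b,3})&\text{if }d=3.\end{cases}$$
By the orthogonality in Step 3, $E[\overline S_{ij}^2\mid\text{labels}]\leq2N^{2-d}$ for $N\geq1$.

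Let $S'=S-\sum_{i,j}S_{ij}$. This is the contribution of the at most $Ck$ sites $t$ for which $[t,t+\ell]$ is not inside a block. Put $\overline S=S'+\sum_{i,j}\overline S_{ij}$. By Step 4, applied to each pair $(i,j)$ separately, $E[\indi_AS]=E[\indi_A\overline S]$ for $A\in\mathcal B$. The summands of $\overline S$ involve disjoint sets of starts, so they are orthogonal and
\begin{equation}\label{sbar}
E[\overline S^2]\leq Cke^{-j_0}+2\sum_{i=1}^k\sum_{j\geq j_0}E[N_{ij}^{2-d};\,N_{ij}\geq1].
\end{equation}

We have $E[N_{ij}]=\alpha e^{-j}$, with $0\leq\alpha\leq r$ independent of $i$ and $j$. If $\alpha=0$ the double sum vanishes, so let $\alpha>0$. For $d=2$ the inner sum in (\ref{sbar}) is at most
$$\sum_{j\geq j_0}\min(1,\alpha e^{-j})\leq C\log(1+re^{-j_0}).$$
For $d=3$, note that $N_{ij}$ is a sum of $2\ell$-dependent indicators, so its variance is at most $C\alpha e^{-j}$. By Chebyshev's inequality $E[N_{ij}^{-1};N_{ij}\geq1]\leq Ce^j/\alpha$, and the inner sum is at most
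$$\sum_{j\geq j_0}\min(\alpha e^{-j},Ce^j/\alpha)\leq C\min(1,re^{-j_0}).$$
In both cases $ke^{-j_0}\leq C\mathcal I$, so $E[\overline S^2]\leq C\mathcal I$ uniformly in $\epsilon$. Integrating (\ref{score}) completes the proof.\fim

\subsection{Proof of Theorem \ref{teo:main} and Corollary \ref{cor:main}}

\noindent{\it Lower bound.} For all $k,r\geq1$ we have $\log2\leq\Psi\leq K$. In the three cases apply Theorem \ref{teo:info} with $(d,v)=(2,2)$, $(2,w)$ and $(3,w)$, respectively. Take $\epsilon=\delta\Psi^{-1/2}$, with $\delta\leq1/4$, and $j_0=[\rho^{-1}\log(1/\epsilon)]$. Then $P_0$ and $P_\epsilon$ belong to $\mathcal C$ and have the same $F$. Since $n=K^{1+1/(2\rho)}$,
$$ne^{-j_0}\leq en\epsilon^{1/\rho}\leq eK(K/\Psi)^{1/(2\rho)}.$$
We check that $\mathcal I\leq C\Psi$, with $C$ independent of $\delta$. In the first case this is immediate. Put $x=K/k$. In the second case $K/\Psi=x/\log(1+x)\leq1+x$, so
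$$\log(1+re^{-j_0})\leq\log\big(1+ex(1+x)^{1/(2\rho)}\big)\leq C\log(1+x).$$
In the third case $\mathcal I\leq k=\Psi$ if $x\geq1$, and $\mathcal I\leq ne^{-j_0}\leq eK=e\Psi$ if $x<1$.

For a small constant $\delta$, the total variation distance between $P_0$ and $P_\epsilon$ on $\mathcal B$ is thus at most $1/2$. Under one of the two laws, any count estimator then errs by at least $|\eta_1|\epsilon/2$ with probability at least $1/4$. This proves the lower bound for $\eta$ and $\theta$, with $F$ known or not.\medskip

\noindent{\it Upper bound for $k\geq4$.} For bounded $n$ a constant estimator suffices. Theorem \ref{teo:upper} covers the case $m<w$ and the case $k\leq K$. If $k>K$, form $k'=[K]$ new blocks, each the union of $[k/k']$ consecutive blocks. They contain $n'\geq n/2$ observations, so $k'\leq2K_{n'}$. Theorem \ref{teo:upper}(3) gives the bound $C/K\leq C/\Psi$.\medskip

\noindent{\it Upper bound for $k\leq3$ and known $F$.} If $m\geq2w$ there is nothing to prove. Otherwise let $L=[\log_2K]$ and choose levels with $p(u_j)=2^j/n$ for $0\leq j\leq L$. By Lemma \ref{lema}, $2^{-L}\sum_{t=1}^nI_{v,t}(u_L)$ estimates $\lambda(J_v)$ with mean squared error $O(1/K)$. This settles the case $m<w$. For $w\leq m<2w$ put $A_j=\sum_{t=1}^nI_{w,t}(u_j)$ and
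$$U_j=2^{-j/2}(A_j-E[A_j]),\qquad\widehat U_j=2^{-j/2}(A_j-2^{j-L}A_L).$$
Lemma \ref{lema} gives $\|U_j\|_4\leq C$ and $\|\widehat U_j-U_j\|_4\leq C2^{(j-L)/2}$. The averages over $j$ of $\widehat U_j^2$ and of $U_j^2$ therefore differ by $O(1/L)$ in quadratic mean. Moreover, $E[U_j^2]=\lambda(J_w^2)+O(K^{-1/2})$ and, by (\ref{squares}), $|\Cov(U_j^2,U_{j'}^2)|\leq C2^{-|j-j'|}$. So the average of the $\widehat U_j^2$ estimates $\lambda(J_w^2)$ with mean squared error $O(1/L)$, and (\ref{bonf}) finishes the proof of the theorem.\medskip

\noindent{\it The corollary.} For fixed $k$ and $m<2w$ we have $\Psi\to\infty$. For $m\geq2w$, apply Theorem \ref{teo:info} with $d=3$, $v=w$, $j_0=0$ and a fixed $\epsilon\in(0,1/2]$ such that $C\epsilon\sqrt k\leq1/2$. The two laws have different indices, and their distance on $\mathcal B$ is at most $1/2$ for every $r$. No count estimator is consistent under both. For (2), when $m\geq w$ the ratio $K/\Psi$ is bounded if and only if $K/k=rn^{-1/(2\rho+1)}$ is bounded.\fim

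\section*{Appendix B: Proofs for Section 3}
\refstepcounter{section}

\subsection{Proof of Theorem \ref{teo:limit}}

We may use the same $B$ for both measures. Constants now depend on $m$ and $B$, and in Step 1 also on the test function. Write $\langle x\rangle$ for the marked configuration of a cluster $x$, and $dy$ for the product of Lebesgue and counting measure on $\R\times\{0,1,2\}$. Let $c_d(y_1,\ldots,y_d)$ be the density under $\Lambda$ of the ordered $d$-tuples of distinct points of $\langle x\rangle$, and define $c'_d$ in the same way. These functions vanish for $d>m+1$. By (R1) they are bounded by $Ce^z$, where $z$ is the smallest depth among their arguments. The first two moment measures of $\xi$ determine $(c_1,c_2)$, and conversely.\medskip

\noindent{\it Step 1: different moments give singular laws.} Let $\varphi$ be a bounded function with compact support on $\R\times\{0,1,2\}$, and let $\varphi_j(z,a)=\varphi(z-j,a)$ for $j=0,1,\ldots$. The joint cumulants of the variables $\xi(\varphi_j)$ are $\Lambda$-integrals of products of the sums of $\varphi_j$ over $\langle x\rangle$. Since clusters have bounded size, a cumulant of order at most four that involves $\xi(\varphi_j)$ is $O(e^j)$. Hence $e^{-j}\xi(\varphi_j)\to\int\varphi c_1$ in probability, which separates the laws if $c_1\neq c_1'$.

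If $c_1=c_1'$, put $U_j=e^{-j/2}(\xi(\varphi_j)-e^j\int\varphi c_1)$. By (\ref{squares}), $|\Cov(U_j^2,U_{j'}^2)|\leq Ce^{-|j-j'|}$. The averages of the $U_j^2$ thus converge in probability to $\int\varphi^2c_1+\int(\varphi\otimes\varphi)c_2$. By polarization, some $\varphi$ gives different limits if $c_2\neq c_2'$. In either case an almost surely convergent subsequence proves singularity.

From now on $c_1=c_1'$ and $c_2=c_2'$.\medskip

\noindent{\it Step 2: interpolation.} Divide the depth axis into cells $[i\delta,(i+1)\delta)$, with $\delta=1/(2B)$. Let $0\leq T<T'$ be multiples of $\delta$, and let $\phi(\xi)\in[0,1]$ depend only on the points with depth in $[T,T')$. Only a set of clusters of finite measure affects $\phi$. Let $E_s$ denote expectation under $\Lambda_s=(1-s)\Lambda+s\Lambda'$. Termwise differentiation of the Poisson series gives
$$\frac d{ds}E_s[\phi(\xi)]=\int E_s[\phi(\xi+\langle x\rangle)-\phi(\xi)]\,(\Lambda'-\Lambda)(dx).$$
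Let $D_y\phi(\xi)=\phi(\xi+\delta_y)-\phi(\xi)$, where $\delta_y$ is the unit mass at $y$. Adding $\langle x\rangle$ amounts to applying $\prod_{y\in\langle x\rangle}(1+D_y)$. Expanding this product, we get
\begin{equation}\label{interp}
\frac d{ds}E_s[\phi(\xi)]=\sum_{d=3}^{m+1}\frac1{d!}\int(c'_d-c_d)(y_1,\ldots,y_d)\,E_s[D_{y_1}\cdots D_{y_d}\phi(\xi)]\,dy_1\cdots dy_d.
\end{equation}
The terms $d=1,2$ have cancelled, and the integrand vanishes unless all depths lie in $[T,T')$.\medskip

\noindent{\it Step 3: simple clusters.} For $y=(z,a)$, let $\widehat y$ be the random configuration made of $y$ and $a$ {\it companions}. These are independent points with mark $0$, uniform in the cell preceding that of $z$. For $a=0,1,2$, this is the configuration of a cluster with finite coordinates $\{0\}$, $\{0,1\}$ or $\{0,1,2\}$, where in the last two cases $x_1=z$. By (R2), there is $\beta>0$, independent of $s$, such that under $\Lambda_s$ the process $\xi$ is the sum of three independent parts:
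\begin{itemize}
\item the sum $\zeta_1$ of a Poisson process of configurations $\widehat y$, where $y$ has intensity $\beta e^zdy$;
\item a Poisson process $\zeta_2$ of points with mark $0$ and intensity $\beta e^zdz$;
\item a remainder.
\end{itemize}
Let $S_y$ be the operator that adds the companions of $y$ and averages over their positions, and put $\widehat D_y=S_y(1+D_y)-1$. All these operators commute.

We use Theorem 1.1 of Last and Penrose (2011) \cite{lp}: a square integrable function $\psi$ of a Poisson process with $\sigma$-finite intensity $\omega$ satisfies
$$E[\psi^2]=\sum_{d\geq0}\frac1{d!}\int\big(E[D_{v_1}\cdots D_{v_d}\psi]\big)^2\,\omega(dv_1)\cdots\omega(dv_d).$$
Apply this to the Poisson process of the $\widehat y$, and use Jensen's inequality for the companions. For bounded $\psi$, with $z_i$ the depth of $y_i$, we obtain
\begin{equation}\label{fock}
\int\big(E[\widehat D_{y_1}\cdots\widehat D_{y_d}\psi(\zeta_1)]\big)^2e^{z_1+\cdots+z_d}\,dy_1\cdots dy_d\leq C\|\psi\|_\infty^2.
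\end{equation}

\noindent{\it Step 4: the total variation bound.} Split each integral in (\ref{interp}) into boxes on which every $y_i$ has a fixed cell and a fixed mark $a_i$. Fix a box, let $b_1,\ldots,b_d\geq T$ be the left endpoints of its cells, and put $b=\min_ib_i$. The operators $S_i=S_{y_i}$ are constant on the box.

Let $G$ be the event that $\zeta_2$ has at least $2d$ points in each of the preceding cells. Poisson tails give $P(G^c)\leq Ce^{-2b}$. On $G$, remove for each $i$ a random choice of $a_i$ points of $\zeta_2$ from the cell preceding the $i$th cell, and call the resulting configuration $\xi^-$. Given the cell counts of $\zeta_2$, the removed points are independent, uniform and independent of $\xi^-$. Therefore, uniformly on the box,
$$E_s\Big[\prod_iD_{y_i}\phi(\xi)\Big]=E_s\Big[\indi_G\prod_i(S_iD_{y_i})\phi(\xi^-)\Big]+O(e^{-2b}).$$

Now $S_iD_{y_i}=\widehat D_{y_i}-(S_i-1)$. Let $A_i$ be the operator that adds a single companion in the cell preceding the $i$th cell. Then $S_i-1$ equals $0$, $A_i-1$ or $(A_i+1)(A_i-1)$, and $A_i-1$ is the average of $\widehat D_{(z,0)}$ over $z$ in that preceding cell. Expand the product and integrate against $c_d'-c_d$ over the box. The main term becomes a sum of at most $2^d$ integrals of the form
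$$\int g(y_1,\ldots,y_d)\,E_s[\indi_G\widehat D_{y_1}\cdots\widehat D_{y_d}\psi(\xi^-)]\,dy_1\cdots dy_d.$$
Here $\|\psi\|_\infty\leq2^d$ and $|g|\leq Ce^b$, and on the support of $g$ each $y_i$ has depth within $\delta$ of $b_i$. The part $\zeta_1$ of $\xi^-$ is independent of $G$ and of the rest of $\xi^-$. Conditioning on these, (\ref{fock}) and the Cauchy--Schwarz inequality bound each integral by
$$C\exp\big(b-\tfrac12(b_1+\cdots+b_d)\big).$$
Since $d\geq3$, the sum of these bounds over all boxes is at most $Ce^{-T/2}$.

For the error terms, the integral of $c_d+c_d'$ over all boxes with a given $b$ is at most $Ce^b$, because clusters have bounded size. The errors thus add up to at most $Ce^{-T}$. Integrating (\ref{interp}) over $s$ and letting $T'\to\infty$ proves the total variation bound.\medskip

\noindent{\it Step 5: the full laws are not singular.} Fix $T$ so large that the distance in Step 4 is less than $1$. Couple the two cluster processes so that the restrictions $\xi_T$ and $\xi_T'$ to depths in $[T,\infty)$ agree with positive probability. Write $\xi_T=\xi^\circ+R$, where $\xi^\circ$ comes from the clusters with $\min x\geq T$, and $R$ from the finitely many others. These two parts are independent. By (R1), the law of $R$ given its size is absolutely continuous. Decompose $\xi_T'$ in the same way.

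Choose an integer $n_1$ and a multiple $T'>T$ of $\delta$ such that the following event $\Omega_0$ has positive probability: $\xi_T=\xi_T'$, and each of $R$ and $R'$ has at most $n_1$ points, all with depth less than $T'$. Let $\Pi$ be an independent configuration with $2n_1$ uniform points of mark $0$ in each cell of $[T-\delta,T')$.

Let $\zeta$ be an independent copy of the part of $\zeta_1$ generated by the points $y$ with depth in $[T-\delta,T')$. When $R$ satisfies the restrictions above, its points can be given disjoint sets of companions from $\Pi$. So $R+\Pi$ is a union of configurations of the form $\widehat y$ with $y$ in this range, and $\zeta$ has a positive density at every such union. Hence the law of $R+\Pi$, restricted to this event, is absolutely continuous with respect to the law of $\zeta$.

Next, $\xi^\circ+\zeta$ is the sum of a Poisson process of marked clusters. Its intensity is absolutely continuous with respect to the image of $\Lambda$ under $x\mapsto\langle x\rangle$, and coincides with that image outside a set on which both are finite. Its law is therefore absolutely continuous with respect to $P_\Lambda$.

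It follows that the nonzero measure $P(\xi_T+\Pi\in\cdot\,;\Omega_0)$ is absolutely continuous with respect to $P_\Lambda$. By the same argument it is absolutely continuous with respect to $P_{\Lambda'}$. The two laws are not mutually singular.\fim

\subsection{Proof of Corollary \ref{cor:limit}}

Let $h=\indi_{[0,\delta)}-\indi_{[\delta,2\delta)}$. On the clusters with finite coordinates $\{0,2,4\}$, add to the density of $\Lambda$ the function
$$\epsilon\int e^sh(x_0-s)h(x_2-s)h(x_4-s)\,ds.$$
It is bounded in absolute value by $C\epsilon e^{\min x}$, and it vanishes unless the three coordinates are within $1/B$ of each other. For small $\epsilon>0$ we therefore obtain a regular measure $\Lambda'$. All three points have mark $0$, and the added function integrates to zero in each coordinate, so $c_1$ and $c_2$ are unchanged. In particular, so are $E[N(0)]$ and $E[\widetilde N(0)]$. On the other hand,
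$$\Lambda'(\min x<0)-\Lambda(\min x<0)=\epsilon\int e^s\Big(\int_{-\infty}^{-s}h\Big)^3ds>0,$$
so both indices change. By Theorem \ref{teo:limit}, some nonzero measure is dominated by both $P_\Lambda$ and $P_{\Lambda'}$. Its $k$-fold product is dominated by both product laws.\fim

\end{document}
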